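\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{\mathbf{tr}}

\begin{document}
\begin{frontmatter}

\title{State Estimation with Secrecy by Random Withholding: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sensor observes an unstable linear Gaussian plant with positive definite covariances. It withholds each measurement at random and sends the rest over a memoryless packet-dropping channel to a user and an eavesdropper. Suppose that the user's expected error is bounded when nothing is withheld. By a theorem of Tsiamis, Gatsis and Pappas, some transmission probability keeps this error bounded and drives the eavesdropper's expected error to infinity if and only if the user has the higher reception rate, and the successful probabilities form a half-open interval determined by a critical rate. We give a short, self-contained proof of the whole theorem, endpoints included. It consists of two scalar inequalities between the prediction error and the residual of a noiseless least-squares problem. It uses neither the Riccati recursion nor any result on intermittent Kalman filtering. It also shows that, throughout the interval, the eavesdropper's expected error grows at least linearly in time.
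\end{abstract}

\end{frontmatter}

\section{Introduction}

Measurements sent over a wireless link can be overheard, and whoever overhears them can try to track the plant that produced them. Since the work of \citet{Wyner}, it has been understood that a better channel to the intended receiver can be turned into secrecy. \citet{TGP} gave this principle a control-theoretic form. They call for a bounded expected error at the user and a divergent one at the eavesdropper, and they let the sensor discard measurements at random. Their main theorem concerns an unstable linear Gaussian plant with positive definite covariances, i.i.d.\ packet losses, and a user whose error is bounded when nothing is discarded. It says that the scheme can succeed exactly when the user's reception rate exceeds the eavesdropper's, and it identifies all transmission probabilities that work.

Their proof imports the phase transition of the intermittent Kalman filter \citep[Theorem~2]{Sinopoli}. That result states that the expected error is bounded above a critical arrival rate, and that it diverges, for some initial covariance, at or below this rate. An induction on the random Riccati recursion then extends the divergence to all positive definite initial covariances. Most of the difficulty therefore lies in the imported result.

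The bare existence of a threshold is easy, because a receiver can imitate a worse one by ignoring packets \citep[Section~II]{ParkSahai}. The secrecy theorem needs more. The error must tend to infinity, it must do so from every initial covariance, and it must do so at the critical rate itself. Monotonicity does not decide the last point. \citet[Remark~5]{Wu} note that their analysis leaves it undecided even for i.i.d.\ losses, and the general criterion of \citet[Remark~15]{Marelli} also excludes the case of equality. The value of the critical rate has been found under structural conditions by \citet{PlarreBullo} and \citet{MoSinopoli}, and in general by \citet{ParkSahai} through a long analysis of the eigenstructure of the plant.

In this paper, all of these points follow from one lemma. We ask how well the matrix $A^N$ can be fitted, in least squares, by those blocks $CA^j$ of the observability matrix whose packets arrive in a window of length $N$. If the expected squared residual is below one for some $N$, the error contracts every $N$ steps, up to a constant. If it never is, each past disturbance adds at least a fixed amount to the error. The first alternative is a strict inequality for a polynomial in the arrival rate, so the critical rate belongs to the second. This way of treating a critical point is borrowed from percolation theory \citep{Hammersley,DCT}; Remark~\ref{rem:credit} lists the other precedents.

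Section~\ref{sec:problem} recalls the model. Section~\ref{sec:secrecy} states the theorem and derives it from the lemma, which is proved in the Appendix. Section~\ref{sec:examples} works out three plants, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

The model is that of \citet{TGP}. The plant is
\begin{equation}\label{eq:system}
\begin{aligned}
x(k+1)&=Ax(k)+w(k),\\
y(k)&=Cx(k)+v(k),
\end{aligned}
\end{equation}
with $x(k)\in\mathbb{R}^n$, $y(k)\in\mathbb{R}^m$ and spectral radius $\rho(A)>1$. The vectors $x(0)$, $w(k)$, $v(k)$, $k\ge0$, are mutually independent, zero-mean and Gaussian, with covariances $\Sigma_0,Q,R\succ0$. We write $q>0$ for the smallest eigenvalue of $Q$. The original formulation also lists stabilizability and detectability, which we will not need to invoke.

At time $k$ the sensor emits $\hat y(k)\in\mathbb{R}^m\cup\{\varepsilon\}$, where $\varepsilon$ stands for an absent packet. The user ($i=1$) and the eavesdropper ($i=2$) obtain
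\begin{equation}\label{eq:channel}
\hat y_i(k)=\begin{cases}\hat y(k)&\text{with probability }p_i,\\ \varepsilon&\text{otherwise.}\end{cases}
\end{equation}
The losses are independent over time, across receivers, and of everything else. Both receivers know the model and the rule, or \emph{mechanism}, by which $\hat y(k)$ is chosen.

Let $\bar x_i(k)$ and $P_i(k)$ be the conditional mean and covariance of $x(k)$ given $\hat y_i(0),\dots,\hat y_i(k-1)$. Thus $P_i(k)$ is the prediction error covariance, $P_i(0)=\Sigma_0$, and
\[
\Tr\E\{P_i(k)\}=\E\|x(k)-\bar x_i(k)\|^2\le\E\|x(k)\|^2<\infty .
\]

\begin{definition}[Perfect Expected Secrecy]\label{def:secrecy}
A mechanism achieves perfect expected secrecy if, for every $\Sigma_0\succ0$,
\begin{align*}
\lim_{k\to\infty}\Tr\E\{P_2(k)\}&=\infty,\\
\limsup_{k\to\infty}\Tr\E\{P_1(k)\}&<\infty .
\end{align*}
\end{definition}

\begin{assumption}\label{ass:nominal}
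When the sensor emits $\hat y(k)=y(k)$ at all times, $\limsup_{k}\Tr\E\{P_1(k)\}<\infty$ for every $\Sigma_0\succ0$.
\end{assumption}

\begin{remark}\label{rem:tools}
We use only two facts from estimation theory. A conditional mean minimizes the mean square error among all functions of the data. For zero-mean jointly Gaussian vectors, it is linear in the data.\hfill$\diamond$
\end{remark}

\section{Perfect Expected Secrecy}\label{sec:secrecy}

The mechanisms under study have one parameter $p\in[0,1]$. Using a fresh coin at each step, independent of the plant and the channel, the sensor emits
\begin{equation}\label{eq:mechanism}
\hat y(k)=\begin{cases}y(k)&\text{with probability }p,\\ \varepsilon&\text{otherwise.}\end{cases}
\end{equation}
The following is Theorem~1 of \citet{TGP}, with a last sentence added. We read $p_c/0$ as $\infty$.

\begin{thm}[Conditions for Perfect Secrecy]\label{thm:main}
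Let the plant \eqref{eq:system} and the channel \eqref{eq:channel} be as in Section~\ref{sec:problem}, and let Assumption~\ref{ass:nominal} hold. Some mechanism \eqref{eq:mechanism} achieves perfect expected secrecy if and only if $p_1>p_2$. More precisely, there is a $p_c\in(0,1)$ such that \eqref{eq:mechanism} achieves it exactly when
\begin{equation}\label{eq:interval}
\frac{p_c}{p_1}<p\le\min\Big\{\frac{p_c}{p_2},1\Big\}.
\end{equation}
Moreover, for these $p$ we have $\Tr\E\{P_2(k)\}\ge qk$ for all $k\ge0$ and all $\Sigma_0\succ0$.\hfill$\diamond$
\end{thm}

Under \eqref{eq:mechanism}, receiver $i$ obtains each measurement independently with probability $pp_i$. It is therefore enough to study one receiver with an arbitrary arrival rate $\lambda\in[0,1]$. Let $\gamma(k)\in\{0,1\}$ indicate whether it obtains $y(k)$, let $\bar x(k)$ be its prediction, and put
\[
e_k=\E\|x(k)-\bar x(k)\|^2 .
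\]

For an arrival pattern $s=(s_0,\dots,s_{N-1})\in\{0,1\}^N$, define
\begin{equation}\label{eq:residual}
d_N(s)=\min_{L_j\in\mathbb{R}^{n\times m}}\Big\|A^N-\sum_{j=0}^{N-1}s_jL_jCA^j\Big\|_F^2 ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. This is a squared distance to a subspace, so the minimum is attained. Its average over the patterns,
\[
\phi_N(\lambda)=\E\, d_N\big(\gamma(0),\dots,\gamma(N-1)\big),
\]
is a polynomial in $\lambda$, and $\phi_0=n$. These polynomials control the error from both sides.

\begin{lem}\label{lem:bounds}
For all $\lambda\in[0,1]$, $\Sigma_0\succ0$ and $k\ge0$,
\begin{equation}\label{eq:lower}
e_k\ge q\sum_{N=0}^{k-1}\phi_N(\lambda),
\end{equation}
and, for every $N\ge1$,
\begin{equation}\label{eq:upper}
e_{k+N}\le\phi_N(\lambda)\,e_k+c_N ,
\end{equation}
where $c_N<\infty$ does not depend on $k$.\hfill$\diamond$
\end{lem}

\begin{pf}
See Appendix~\ref{app:proof}.
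\end{pf}

To prove Theorem~\ref{thm:main}, consider the set of rates
\[
U=\{\lambda\in[0,1]:\ \phi_N(\lambda)<1\text{ for some }N\ge1\}.
\]

\emph{The set $U$ decides the behavior of the error.} If $\lambda\notin U$, every term in \eqref{eq:lower} is at least one, so $e_k\ge qk$. If $\lambda\in U$, choose $N$ with $\phi_N(\lambda)<1$. Iterating \eqref{eq:upper} from each of $e_0,\dots,e_{N-1}$ gives $\limsup_k e_k\le c_N/(1-\phi_N(\lambda))$. Both conclusions hold for every $\Sigma_0\succ0$. In particular, Assumption~\ref{ass:nominal} says that $p_1\in U$.

\emph{The set $U$ is a half-open interval.} Changing some $s_j$ from $0$ to $1$ cannot increase $d_N(s)$, since $L_j=0$ is allowed. If we generate $\gamma(j)$ as the indicator of $u_j<\lambda$, with independent $u_j$ uniform on $[0,1)$, it follows that $\phi_N$ is non-increasing. Hence $\lambda\in U$ implies $[\lambda,1]\subseteq U$. Each $\phi_N$ is continuous, so $U$ is open in $[0,1]$. Finally, the pattern with no arrivals gives
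\[
\phi_N(\lambda)\ge(1-\lambda)^N\|A^N\|_F^2\ge\big((1-\lambda)\rho(A)^2\big)^N ,
\]
so $U$ contains no $\lambda\le1-\rho(A)^{-2}$. With $p_c=\inf U$, we conclude that
\begin{equation}\label{eq:U}
U=(p_c,1],\qquad 0<1-\rho(A)^{-2}\le p_c<p_1 .
\end{equation}

\emph{The two receivers.} Perfect expected secrecy now means that $pp_1\in U$ and $pp_2\notin U$, that is,
\[
pp_2\le p_c<pp_1 .
\]
For $p\in[0,1]$ this is \eqref{eq:interval}. It forces $p_1>p_2$, and $pp_2\notin U$ gives $\Tr\E\{P_2(k)\}\ge qk$. Conversely, if $p_1>p_2$, then \eqref{eq:interval} is nonempty because $0<p_c<p_1$. Theorem~\ref{thm:main} is proved.\hfill$\qed$

Since $\phi_N$ involves only $A$ and $C$, so does $p_c$. This recovers the independence of the critical rate from $Q,R,\Sigma_0\succ0$ \citep[Theorem~2]{MoSinopoli}.

\begin{remark}\label{rem:comparison}
The original proof relies on the intermittent Kalman filter recursion, the phase transition theorem of \citet{Sinopoli}, the monotonicity of the Riccati map in the semidefinite order, and a scaling induction over initial covariances. To see that \eqref{eq:interval} is nonempty it also needs $p_c>0$, which follows from a further bound of \citet{Sinopoli}. The argument above takes none of these as input. It proves the phase transition along the way, with no decomposition of $A$ and no separate estimate at the critical rate. The statement of the phase transition is due to \citet{Sinopoli}; our contribution is its proof through Lemma~\ref{lem:bounds}.\hfill$\diamond$
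\end{remark}

\begin{remark}\label{rem:credit}
Several ingredients have precedents. \citet{MoSinopoli} replace the Riccati recursion by batch estimation, and are led to the inverse of an infinite random Gramian. Matrices of the form in \eqref{eq:residual}, for runs of consecutive arrivals, appear in the sufficient stability conditions of \citet[Theorem~1]{Wu}, and \eqref{eq:upper} is a bound of the same kind. \citet{Marelli} work with the kernels of random observability matrices. For filters with a fixed gain, \citet[Theorem~5]{ParkSahai} expand the error over past disturbances to obtain a necessary condition; \eqref{eq:lower} applies such an expansion to the optimal predictor. Defining the critical point by a finite-size quantity being less than one follows \citet{DCT}, and criteria of this type go back to \citet{Hammersley}. What shortens the proof here is that the same noiseless quantity $\phi_N$ occurs in both \eqref{eq:lower} and \eqref{eq:upper}.\hfill$\diamond$
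\end{remark}

\section{Examples}\label{sec:examples}

The critical rates below are known \citep{Sinopoli,MoSinopoli}. They illustrate the polynomials $\phi_N$ and play no part in the proof. Solving \eqref{eq:residual} row by row gives $d_N(s)=\|A^N\Pi\|_F^2$, where $\Pi$ is the orthogonal projector onto the common kernel of the blocks $CA^j$ with $s_j=1$.

For a scalar plant with $C\ne0$, one arrival makes the residual vanish. Hence $\phi_N(\lambda)=((1-\lambda)A^2)^N$ and $p_c=1-A^{-2}$. At $\lambda=p_c$ every $\phi_N$ equals one, and Lemma~\ref{lem:bounds} gives
\[
Qk\le e_k\le\Sigma_0+c_1k .
\]
The linear order of growth in Theorem~\ref{thm:main} therefore cannot be improved in general.

Next, take the plant simulated by \citet{TGP},
\[
A=\begin{bmatrix}1.2&1\\0&1.1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Any two of the rows $CA^j=1.2^j\,[\,1\ \ \ 10(1-(11/12)^j)\,]$ are linearly independent, so two arrivals make the residual vanish. Thus
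\[
\phi_N(\lambda)\le(N+1)(1-\lambda)^{N-1}\|A^N\|_F^2 ,
\]
which tends to zero when $1.44(1-\lambda)<1$. With \eqref{eq:U}, this gives $p_c=11/36$. For their rates $p_1=0.9$ and $p_2=0.6$, the interval \eqref{eq:interval} is $55/162<p\le55/108$. Their choice $p=(1-\rho(A)^{-2})/p_2$, before rounding, is its right endpoint. It places the eavesdropper exactly at the critical rate.

Finally, let $A=\mathrm{diag}(2,-2)$ and $C=[\,1\ \ 1\,]$. Arrivals at even and odd times reveal two orthogonal directions, and $2^{-N}A^N$ is an orthogonal matrix. Therefore
\[
\phi_N(\lambda)=4^N\big((1-\lambda)^{\lceil N/2\rceil}+(1-\lambda)^{\lfloor N/2\rfloor}\big).
\]
This tends to zero if $1-\lambda<1/16$, and is at least one for all $N$ otherwise. So $p_c=15/16$, which is strictly above the lower bound $3/4$ in \eqref{eq:U}.

\section{Conclusion}\label{sec:conclusion}

The secrecy theorem for random withholding follows from two inequalities that tie the prediction error to one least-squares residual. They cover all initial covariances and the critical rate at once, and they bound the eavesdropper's expected error from below at every finite time. The lower inequality is useful because $Q\succ0$, and the upper one uses the independence of arrivals in disjoint windows. Singular process noise and channels with memory lie outside the theorem and would need further arguments.

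\appendix
\section{Proof of results}\label{app:proof}
\subsection*{Proof of Lemma~\ref{lem:bounds}}

\emph{Lower bound \eqref{eq:lower}.} Condition on $\gamma(0),\dots,\gamma(k-1)$. This leaves the Gaussian law of the plant unchanged, so
\[
\bar x(k)=\sum_{j=0}^{k-1}\gamma(j)\,G_j\,y(j)
\]
for some matrices $G_j$ that are fixed once the pattern is given. The error $x(k)-\bar x(k)$ is then a linear combination of the independent zero-mean vectors $x(0)$, $w(j)$, $v(j)$. Its mean square is the sum of their separate, nonnegative contributions.

Let $0\le N\le k-1$ and $t=k-N$. The disturbance $w(t-1)$ enters $x(k)$ with coefficient $A^N$. It enters $y(t+j)$, $j\ge0$, with coefficient $CA^j$, and it does not enter earlier outputs. Its coefficient in the error is therefore
\[
B=A^N-\sum_{j=0}^{N-1}\gamma(t+j)\,G_{t+j}\,CA^j .
\]
This is one of the matrices competing in \eqref{eq:residual}, so $w(t-1)$ contributes
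\[
\Tr(BQB^{\intercal})\ge q\|B\|_F^2\ge q\,d_N\big(\gamma(t),\dots,\gamma(k-1)\big).
\]
The right side has expectation $q\,\phi_N(\lambda)$. Summing over $N$ and averaging over the pattern gives \eqref{eq:lower}.

\emph{Upper bound \eqref{eq:upper}.} Fix a minimizer of \eqref{eq:residual} for each of the $2^N$ patterns. Let $L_0,\dots,L_{N-1}$ be the one for the random pattern $s=(\gamma(k),\dots,\gamma(k+N-1))$, and put
\[
D=A^N-\sum_{j=0}^{N-1}s_jL_jCA^j ,
\]
so that $\E\|D\|_F^2=\phi_N(\lambda)$. From its data before time $k+N$, the receiver can form
\[
z=D\,\bar x(k)+\sum_{j=0}^{N-1}s_jL_j\,y(k+j).
\]
Running \eqref{eq:system} forward from time $k$ gives
\[
x(k+N)-z=D\big(x(k)-\bar x(k)\big)+\xi ,
\]
where $\xi$ is a linear combination of the noises $w(k+j)$, $v(k+j)$, $0\le j<N$, with coefficients that depend only on $s$. Hence $c_N=\E\|\xi\|^2$ is finite and does not depend on $k$.

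These noises, the pattern $s$, and the earlier error $x(k)-\bar x(k)$ are mutually independent. So the cross term has mean zero, and $D$ is independent of $x(k)-\bar x(k)$. By the optimality of $\bar x(k+N)$ and the inequality $\|Du\|\le\|D\|_F\|u\|$,
\[
e_{k+N}\le\E\|x(k+N)-z\|^2\le\phi_N(\lambda)\,e_k+c_N .
\]
This is \eqref{eq:upper}.\hfill$\qed$

\end{document}
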